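# Online Portfolio Selection with Two Funds and Logarithmically Many Trades

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor may wish to hold only a few sectors and to trade only rarely. We determine how rarely such an investor can trade while keeping logarithmic regret. We assume that prices are fixed in advance and that the price relatives of any one day are within a constant factor of each other. All guarantees are in expectation over the algorithm's randomness.

Given $N$ funds, such as sector indices, our algorithm holds at most two at a time and trades $O(\log N\log T)$ times in $T$ days. Its regret to the best fund is $O(\log N)$, even if every trade costs a constant fraction of its wealth. Given $n$ stocks, a second algorithm, which takes time exponential in $n$, has regret $O(n\log T)$ to the best constant rebalanced portfolio. It holds two fixed-weight baskets and trades them $O(n\log T)$ times, where rebalancing inside a basket is free and is not counted. For $N,n\ge3$ and long horizons, both trade counts are optimal up to constant factors.

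As a consequence, the optimal regret $O(\sqrt{T\log N})$ for prediction with expert advice is attainable while following only $O(\log N\log T)$ distinct experts in expectation.

## 1 Introduction

A top-down investor chooses a few groups of stocks, divides money among them, and revisits the choice occasionally. Classical online portfolio algorithms behave differently. To compete with a family of strategies, they spread wealth over the entire family (Cover 1991).

Das, Johnson, and Banerjee (2014) asked for online portfolios that are both *group sparse* and *lazy*. They encouraged these properties with convex penalties and proved regret bounds for the penalized objective. In experiments, they measured how many sectors were active and how often the active sectors changed. Their analysis bounds neither quantity. This leaves a basic question: if only a few sectors may be held, how often must they change for the investor to keep up with the best one?

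With one position the answer is discouraging. The regret is of order $\sqrt T$, and attaining it takes about $\sqrt T$ changes (Altschuler and Talwar 2018). We show that a second position makes the regret independent of $T$ and the number of trades logarithmic in $T$. For price sequences fixed in advance with bounded daily ratios, we prove the following bounds in expectation.

- **Fixed funds.** Two positions and $O(\log N\log T)$ trades give regret $O(\log N)$ to the best of $N$ funds, fees included (Theorem 1).
- **Constant rebalanced portfolios.** Two freely rebalanced baskets, learned from the data and traded $O(n\log T)$ times, give regret $O(n\log T)$. This is the order of Cover's bound (Theorem 2).
- **Shifting funds.** Against $m$ switches between funds, with $m$ known, two positions give regret $O((m+1)\log(NT))$ with $O((m+1)\log(NT)\log T)$ trades (Theorem 3).
- **Optimality.** For $N,n\ge3$ and long horizons, the first two trade counts cannot be improved in order, even if regret $T^{0.99}$ is allowed (Theorems 4 and 5).

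The main idea is a comparison of two probabilities. A relative price move between two funds can force a randomly perturbed leader to switch from one to the other. The same move is profitable if two independent perturbed leaders happen to hold those two funds. We show that the second event is much more likely than the first, whatever the other funds do. Trading therefore earns a surplus, which lets the algorithm become steadily lazier.

## 2 Online Portfolio Selection

There are $n$ stocks and $T\ge2$ days. The vector $\mathbf x_t\in(0,\infty)^n$ lists the price relatives of day $t$. A portfolio $\mathbf p_t$ in the simplex $\triangle_n$ is chosen before $\mathbf x_t$ is seen, and it multiplies wealth by $\mathbf p_t^\top\mathbf x_t$. Initial wealth is 1, and logarithms are natural unless a base is shown.

We make no statistical assumption. We do assume that the sequence is independent of the algorithm's random choices and that, for a known $B$,

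$$x_t(i)\le e^{B}x_t(j)\qquad\text{for all }t,i,j. \tag{1}$$

Both assumptions are needed to hold two of three stocks with small regret. Otherwise the market could always reward the omitted stock, or reward a random stock by an arbitrarily large factor.

## 3 Portfolio Selection with Few Funds and Few Trades

### 3.1 Related Work

Das, Johnson, and Banerjee (2013; 2014) treat laziness and sector sparsity through penalties. Ito et al. (2018) impose a hard limit on the number of assets but do not limit trading. Saad and Blanchard (2023) obtain regret independent of $T$ for bounded exp-concave losses by mixing two experts, which they redraw in every round. For learners that play one action, the known algorithms with near-optimal regret against oblivious adversaries make about $\sqrt T$ switches (Kalai and Vempala 2005; Altschuler and Talwar 2018; Sherman and Koren 2021).

The closest work is by Asi et al. (2026). They obtain regret $\tilde O(\sqrt T)$ for expert advice while *subscribing* to $\mathrm{polylog}(N,T)$ experts, among which switching is free. They also prove that $\Omega(\log N)$ subscriptions are necessary. They ask whether the dependence on $T$ is needed, and whether regret $O(\sqrt{T\log N})$ is possible with polylogarithmically many subscriptions. Corollary 2 answers both questions when subscriptions are counted in expectation. Their guarantee is stronger in another respect: the regret bound holds with high probability, and the subscription bound holds on every execution.

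We take two ideas from that work: spending an accumulated advantage on a doubling schedule, and proving lower bounds by repeated elimination. We also use perturbed leaders (Kalai and Vempala 2005), the link between Gumbel noise and exponential weights (Yellott 1977), and the gain from rebalancing (Fernholz and Shay 1982). Restarting when a determinant grows follows Abbasi-Yadkori, Pál, and Szepesvári (2011). The measure in Lemma 3 is related to the use of intrinsic volumes in sequential prediction (Mourtada 2023). To our knowledge, the comparison in Lemma 1 is new.

### 3.2 Problem Formulation

A *fund* is a strategy that chooses a portfolio each day from past prices. Examples are a single stock, a buy-and-hold sector index, and a *basket*, by which we mean a constant rebalanced portfolio. Time $t$ is the close of day $t$. Let $V_i(t)$ be the log wealth of fund $i$, with $V_i(0)=0$. By (1), each difference $V_i-V_k$ changes by at most $B$ per day.

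A *trade* reallocates the investor's wealth among funds in any way. It costs at most a known fraction $\gamma\in[0,1)$ of total wealth, which covers proportional fees. Between trades the investor's holdings of each fund are left alone. Any rebalancing inside a fund is free and is not a trade. If the funds are stocks or buy-and-hold indices, there is no such rebalancing.

We write $W_t$ for the investor's wealth and $M_T$ for the number of trades, including the first purchase. Set

$$\varphi=-\log(1-\gamma),\qquad b=1+B+\varphi .$$

The regret to a class of strategies is the largest log wealth in the class minus $\mathbb E\log W_T$. The comparators pay no fees.

## 4 Two Lazy Leaders

The Two Lazy Leaders (TLL) procedure works in *runs*. A run has a starting time $s_0$, a width $w\ge10b$, and positive weights $\pi_1,\dots,\pi_N$. Put

$$\lambda=100w,\qquad \rho_i(t)=\pi_ie^{V_i(t)/\lambda},\qquad \Phi(t)=\lambda\log\sum_i\rho_i(t).$$

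**Swings.** Each pair of distinct funds $i,k$ has its own *checkpoints*. The first is $s_0$. Each later one is the first time at which $V_i-V_k$ differs by at least $w$ from its value at the previous checkpoint. The closed interval between two consecutive checkpoints is a *swing* of the pair.

**Clock.** For an ordered pair $(i,k)$ and one of its swings $J$, define

$$a_i(J)=\sum_{l=1}^N\max_{t\in J}\frac{\rho_l(t)}{\rho_i(t)},\qquad q(i,k,J)=\frac1{a_i(J)\,a_k(J)} .$$

The *clock* $Q$ is the sum of $q(i,k,J)$ over all triples completed so far in the run. It does not depend on the algorithm's randomness. It can be maintained in $O(N^3)$ operations per day by storing the running maxima.

**Algorithm 1** One run of TLL

1. For each of two slots $a\in\{1,2\}$ and each fund $i$, draw an independent exponential variable $\xi^a_i$ with mean 1. Define scores $Y_i^a(t)=\lambda\log(\rho_i(t)/\xi_i^a)$.
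2. At time $s_0$, put in each slot its highest-scoring fund.
3. At each later time, if the fund in a slot trails that slot's highest score by at least $4w$, replace it with the highest-scoring fund.
4. Trade at time $s_0$, whenever a slot changes, and at each checkpoint of the pair in the slots if the two funds are distinct. Each trade divides wealth equally between the slots.

**Algorithm 2** Portfolio selection with TLL

1. Set $\pi_i=1/N$ and $Q^*=800\log N+80$.
2. For $r=0,1,2,\dots$, run Algorithm 1 with width $w_r=10b\cdot2^r$ until its clock is at least $Q^*$. Start the next run at that time.

Algorithm 2 does not need to know $T$.

## 5 Analysis

Fix a run from $s_0$ to $s_1$ whose endpoints, width and weights are determined by the prices alone. Let $Q$ be its final clock. For the analysis we also update the slots at time $s_1$, without trading. Let $S^a$ be the number of changes of slot $a$ in $(s_0,s_1]$.

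A triple $(i,k,J)$ is *caught* if slot 1 contains $i$ and slot 2 contains $k$ at every time in $J$. Let $H$ be the number of caught triples.

**Lemma 1** *Each triple is caught with probability between $0.9\,q(i,k,J)$ and $1.1\,q(i,k,J)$. Hence $0.9Q\le\mathbb EH\le1.1Q$. Moreover, $\mathbb ES^a\le Q/20$ for each slot.*

*Proof.* Consider one slot and drop its superscript. After each update, its fund trails the highest score by less than $4w$. Just before the next update, it trails by less than $4w+B$.

*Catching a swing.* Fix $(i,k,J)$ and let $m_l=\max_{t\in J}\rho_l(t)/\rho_i(t)$. For real $\theta$, the condition that $Y_l-Y_i<\theta\lambda$ throughout $J$ is equivalent to $\xi_l>e^{-\theta}m_l\xi_i$. Integrating over $\xi_i$ gives

$$\Pr\big[Y_l-Y_i<\theta\lambda\text{ on }J\text{ for all }l\ne i\big]=\frac1{1+e^{-\theta}(a_i(J)-1)} . \tag{2}$$

Note that $4w=0.04\lambda$. The event in (2) with $\theta=-0.04$ is sufficient for the slot to contain $i$ throughout $J$. The event with $\theta=0.04$ is necessary. So the slot contains $i$ throughout $J$ with probability between $e^{-0.04}/a_i(J)$ and $e^{0.04}/a_i(J)$. The same holds for $k$, and the slots are independent. Since $e^{-0.08}>0.9$ and $e^{0.08}<1.1$, the first claim follows.

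*Charging changes to swings.* Suppose the slot changes from $i$ to $k$ at time $t$. When $i$ entered the slot, it had the highest score. So there is a last time $u<t$ in its tenure with $Y_k(u)\le Y_i(u)$. Throughout $[u,t]$ we have

$$Y_k-Y_i>-B,\qquad Y_l-Y_i<4w+B\quad\text{for all }l. \tag{3}$$

The difference $V_k-V_i$ rises by at least $4w$ from $u$ to $t$. At any time it is within less than $w$ of its value at the latest checkpoint. Between consecutive checkpoints it changes by less than $w+B$. If $[u,t]$ contained no swing of the pair, the rise would therefore be less than $3w+B\le4w$.

So $[u,t]$ contains a swing $J$, and we charge the change to $(i,k,J)$. Different tenures share at most an endpoint, so no triple is charged twice. A triple can be charged only if (3) holds on $J$.

*The probability of a charge.* Let $\mu=\min_{t\in J}\rho_k(t)/\rho_i(t)$. Then $m_k\ge\mu$ and $a_k(J)\le a_i(J)/\mu$. Put $\alpha=(4w+B)/\lambda\le0.041$ and $\beta=B/\lambda\le0.001$. Given $\xi_i=z$, condition (3) on $J$ requires

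$$\xi_l>e^{-\alpha}m_lz\quad(l\ne i),\qquad \xi_k<e^\beta\mu z .$$

An exponential variable with mean 1 lies in $(c,c')$ with probability at most $e^{-c}(c'-c)_+$ when $c\ge0$. Hence the probability of a charge is at most

$$\int_0^\infty e^{-z}\,e^{-ze^{-\alpha}(a_i(J)-1)}\,(e^\beta-e^{-\alpha})\mu z\,dz\le e^{2\alpha}(e^\beta-e^{-\alpha})\frac{\mu}{a_i(J)^2}.$$

Here $\mu/a_i(J)^2\le q(i,k,J)$, and the remaining factor is at most $e^{0.041}(e^{0.042}-1)<1/20$. Summing over triples completes the proof. ∎

**Lemma 2** *The run has the following properties.*

*(i) Its expected gain in log wealth, after fees, is at least $\Phi(s_1)-\Phi(s_0)+w(Q/8-5)$.*

*(ii) Its expected number of trades is at most $2(Q+1)$.*

*(iii) Its clock grows by at most 2 per day, and $Q\le2B(s_1-s_0)/w$.*

*Proof.* The trades divide $[s_0,s_1]$ into holding periods, one for each trade. Every caught swing is a holding period. Any other holding period starts at $s_0$ or at a slot change, or ends at $s_1$ or at a slot change. The number of trades is therefore at most

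$$H+2(1+S^1+S^2). \tag{4}$$

By Lemma 1 its expectation is at most $1.3Q+2$, which proves (ii).

At most one caught triple ends on a given day. Caught swings have disjoint interiors, and each lasts at least $w/B$ days. Together with the lower bound $0.9q$ in Lemma 1, these facts prove (iii).

For (i), suppose the funds in the two slots have log returns $y$ and $y'$ over a holding period. The investor's log return before fees is

$$\log\frac{e^y+e^{y'}}2\ge\frac{y+y'}2+\max\Big\{0,\frac{|y-y'|}2-\log2\Big\}. \tag{5}$$

On a caught swing, the last term is at least $w/2-\log2$.

Next, follow the score of the fund in slot $a$. It moves with that fund's log return and jumps by less than $4w+B$ at each change. It starts at the highest score and ends within $4w$ of the highest score. So the total log return of the funds in this slot is at least

$$\max_iY^a_i(s_1)-\max_iY^a_i(s_0)-4w-(4w+B)S^a. \tag{6}$$

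The variable $\min_i\xi^a_i/\rho_i(t)$ is exponential with rate $\sum_i\rho_i(t)$. Thus $\mathbb E\max_iY_i^a(t)-\Phi(t)$ does not depend on $t$. By (4)–(6), the expected gain after fees is at least

$$\Phi(s_1)-\Phi(s_0)+\Big(\frac w2-\log2-\varphi\Big)\mathbb EH-(4w+B+4\varphi)\,\mathbb ES^1-4w-2\varphi .$$

Since $b\le w/10$, Lemma 1 shows that the terms after $\Phi(s_1)-\Phi(s_0)$ sum to at least

$$0.4w\cdot0.9Q-4.4w\cdot Q/20-4.2w\ge w(Q/8-5).\qquad∎$$

**(a) Fixed Funds:** The surplus $wQ/8$ in Lemma 2 pays for doubling the width.

**Theorem 1** *Let $N\ge2$, and let the prices be fixed in advance and satisfy (1). Algorithm 2 holds at most two funds at any time, and for every $T$,*

$$\max_iV_i(T)-\mathbb E\log W_T\le b\,(1000\log N+50),$$

$$\mathbb EM_T\le(1600\log N+166)\Big(1+\log_2\Big(1+\frac T{\log N}\Big)\Big).$$

*Proof.* Let the runs start at times $0=t_0<\dots<t_R<T$, and put $t_{R+1}=T$. These times depend only on the prices. Let $\Phi_r$ be the potential of run $r$.

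By the power mean inequality, $\Phi_r(t)\ge\Phi_{r+1}(t)$. Also $\Phi_0(0)=0$. Therefore

$$\sum_{r=0}^R\big(\Phi_r(t_{r+1})-\Phi_r(t_r)\big)\ge\Phi_R(T)\ge\max_iV_i(T)-100w_R\log N .$$

Put $\Lambda=100\log N+5=Q^*/8-5$. In Lemma 2(i), each run $r<R$ contributes at least $\Lambda w_r$ beyond its potential difference. The last run contributes at least $-5w_R$. Since $\sum_{r<R}w_r=w_R-w_0$,

$$\mathbb E\log W_T\ge\max_iV_i(T)-\Lambda w_R+\Lambda(w_R-w_0).$$

The regret is thus at most $\Lambda w_0$, as claimed.

By Lemma 2(ii) and (iii), each run makes at most $2(Q^*+3)$ trades in expectation. By (iii), each run $r<R$ lasts at least $2^r\log N$ days. So $(2^R-1)\log N\le T$, which gives the second bound. ∎

Theorem 1 also yields a hard guarantee for sector sparsity.

**Corollary 1** *Under the same assumptions, partition the stocks into $G$ sectors and let $1\le k<G$. Suppose any $k$ sectors contain at most $d$ stocks. There is an algorithm that holds at most $2k$ sectors and changes this set $O(k\log G\log T)$ times in expectation. With free rebalancing inside funds, its regret to all baskets supported on $k$ sectors is $O(bk\log G)+(d-1)\log(T+1)$.*

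*Proof.* For each set of $k$ sectors, take as a fund the universal portfolio with uniform prior on its stocks. Its log wealth is within $(d-1)\log(T+1)$ of that of the best basket on those stocks (Cover and Ordentlich 1996). Apply Theorem 1 with $N=\binom Gk$. ∎

**(b) Constant Rebalanced Portfolios:** We now let the algorithm form its own baskets. Applying Theorem 1 to a grid would give $O(n\log^2T)$ trades. To remove the extra logarithm, we use weights that follow the curvature of the log wealth.

Rescale each $\mathbf x_t$ so that its largest entry is 1. This does not affect regret. Define

$$F_t(\mathbf v)=\sum_{s\le t}\log\mathbf v^\top\mathbf x_s,\qquad F_t^*=\max_{\triangle_n}F_t,\qquad A_t=I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top,\qquad D_t=\log\det A_t .$$

On the simplex, $A_t-I\preceq-\nabla^2F_t\preceq e^{2B}A_t$. The sequence $D_t$ starts at 0 and increases by at most $\log(1+n)\le n$ per day. Bounding the determinant by the trace gives $D_T\le n\log(1+T)$.

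Give each nonempty face of $\triangle_n$ its volume measure, in its own dimension, under the inner product $A_t/\lambda$. A vertex has mass 1. Let $\nu_t$ be the sum of these measures, and put

$$\Psi(t)=\lambda\log\int e^{F_t/\lambda}\,d\nu_t .$$

**Lemma 3** *For fixed $\lambda\ge1$ and $s\le t$,*

$$-\tfrac12e^{2B}n\lambda\le\Psi(t)-F_t^*\le3n\lambda,\qquad \nu_t\le e^{(D_t-D_s)/2}\,\nu_s .$$

*Proof.* Let $\mathbf u$ maximize $F_t$. Optimality, the Hessian bound and $\|\mathbf v-\mathbf u\|_2^2\le2$ give

$$F_t(\mathbf v)\le F_t^*+1-\tfrac12\|\mathbf v-\mathbf u\|_{A_t}^2 .$$

The resulting Gaussian integral over any face is at most $(2\pi)^{n/2}$, and there are fewer than $2^n$ faces. Thus $\Psi(t)-F_t^*\le1+n\lambda\log(2\sqrt{2\pi})\le3n\lambda$.

For the lower bound, use the inner product $A_t/\lambda$. Let $\Gamma$ be the face containing $\mathbf u$ in its relative interior. Let $\mathbf g$ be a standard Gaussian vector parallel to $\Gamma$, and let $\mathbf U$ be the point of $\Gamma$ nearest to $\mathbf u+\mathbf g$.

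If $\mathbf U$ lies in the relative interior of a face $\Gamma'$, then it equals the orthogonal projection of $\mathbf u+\mathbf g$ onto the affine hull of $\Gamma'$. That projection is Gaussian with identity covariance, so its density is at most 1. Hence the law of $\mathbf U$ is at most $\nu_t$.

Projection onto $\Gamma$ is a contraction, so $\mathbb E\|\mathbf U-\mathbf u\|^2_{A_t}\le n\lambda$. The derivative of $F_t$ along $\Gamma$ vanishes at $\mathbf u$. By Jensen's inequality and the Hessian bound,

$$\Psi(t)\ge\mathbb EF_t(\mathbf U)\ge F_t^*-\tfrac12e^{2B}n\lambda .$$

For the last claim, fix a face. Choose an $A_s$-orthonormal basis of $\mathbb R^n$ whose first vectors span its directions. In this basis $A_t\succeq I$, so by eigenvalue interlacing each principal minor is at most the determinant $e^{D_t-D_s}$. The ratio of the two volumes on the face is the square root of such a minor. ∎

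**Theorem 2** *Let $n\ge2$, let $T$ be known, and let the prices be fixed in advance and satisfy (1). There is an algorithm that holds at most two baskets at any time and, with free rebalancing inside baskets, satisfies*

$$F_T^*-\mathbb E\log W_T=O(b\,e^{2B}n\log T),\qquad \mathbb EM_T=O(e^{2B}n\log T).$$

*The implied constants are absolute.*

*Proof.* Partition $\triangle_n$ into finitely many cells of $\ell_1$ diameter at most $e^{-B}/T$. Every $F_t$ varies by at most 1 on a cell. Take one basket from each cell as a fund. A run starting at time $s$ gives each fund the $\nu_s$-mass of its cell as its weight, and omits cells of mass zero.

*The schedule.* Let $\Lambda=(406+50e^{2B})n$. The algorithm works in *stages* of constant width, starting with $w_0=10b$. Within a stage, it starts a new run whenever $D_t$ has grown by at least 1 during the current run. The stage, together with its current run, ends in one of two ways.

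- It is a *success* as soon as the clocks of its runs sum to at least $24\Lambda$. The next width is $w'=2w$.
- Otherwise, it is a *failure* as soon as $D_t$ has grown by at least $n$ during the stage, or time $T$ is reached. The next width is $w'=\max\{w/2,w_0\}$.

This schedule depends only on the prices. A stage has at most $n$ runs, and $D_t$ grows by at most $2n$ during it. The number $f$ of failures is at most $1+\log(1+T)$.

*Regret.* Consider a run from $s$ to $t$ with clock $Q$. Replacing sums over cells by integrals changes each endpoint potential by at most 1. By Lemma 2(i) and the last claim of Lemma 3, the expected gain of the run is at least

$$\Psi(t)-\Psi(s)-\tfrac\lambda2(D_t-D_s)+w(Q/8-6).$$

Sum this over a stage with total clock $\bar Q$, and apply the first claim of Lemma 3 at both ends. The expected gain of the stage, minus the increase in $F^*$, is at least

$$\frac{w\bar Q}8-\Big(3+\frac{e^{2B}}2\Big)n\lambda-n\lambda-6nw=w\Big(\frac{\bar Q}8-\Lambda\Big).$$

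For a success, this is at least $2\Lambda w=2\Lambda(w'-w)$. For a failure, it is at least $-\Lambda w\ge2\Lambda(w'-w)-\Lambda w_0$. The terms $w'-w$ telescope to a nonnegative number. So the regret is at most $f\Lambda w_0$.

*Trades.* A success requires a completed swing, and hence $w\le BT$. The width therefore never exceeds $w_0T$, so there are at most $f+\log_2T$ successes. By Lemma 2, each stage makes at most $2(24\Lambda+2+n)$ trades in expectation. ∎

This algorithm enumerates the cells, so its running time is exponential in $n$.

**(c) Shifting Bounds:** The best sector may change over time.

**Theorem 3** *Under the assumptions of Theorem 1, let $T$ and $m\ge0$ be known. There is an algorithm that holds at most two of the $N$ funds at any time and has regret $O(b(m+1)\log(NT))$ to all sequences of funds with at most $m$ switches. It makes $O((m+1)\log(NT)\log T)$ trades in expectation.*

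*Proof.* Generate a random path as follows. Start at a uniformly random fund, and between consecutive days redraw the fund uniformly with probability $1/T$. Any given path with at most $m$ switches has probability at least $\varepsilon=e^{-1}(NT)^{-(m+1)}$.

Draw $N'=\lceil\varepsilon^{-1}\log T\rceil$ independent paths and run Algorithm 2 with these paths as its funds. Theorem 1 applies conditionally on the paths, and $\log N'=O((m+1)\log(NT))$. The best comparator is missing from the sample with probability at most $1/T$. This adds at most $B$ to the regret.

An extra trade is needed when a held path redraws. The paths held on day $t+1$ are determined by the algorithm's randomness and the first $t$ days of the sample. The redraws between days $t$ and $t+1$ are independent of both. So there are at most 2 extra trades in expectation, and they add at most $2\varphi$ to the regret. ∎

The number of sampled paths, and hence the running time, is exponential in $m$.

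## 6 Lower Bounds and Expert Advice

The lower bounds allow randomization and charge no fees. They count only changes in *which* funds are held, so the algorithm may move money between its current funds every day.

### 6.1 Fixed Funds

**Theorem 4** *Let the funds be $N$ stocks with daily log returns in $\{0,1\}$. Suppose an algorithm has regret at most $R\ge1$ on every such sequence of length $T$. Let $d\ge1$ be an integer and $\ell=\lfloor\log_{13}(T/(12R+d))\rfloor$.*

*(i) If $N\ge3^d$ and at most two funds are held each day, then on some sequence the held set changes at least $d\ell/6$ times in expectation.*

*(ii) If $N\ge\ell\,3^d$, then on some sequence at least $d\ell/2$ distinct funds are held in expectation, however many may be held at once.*

*(iii) If $N\ge3^d$ and $T\ge d$, then $R\ge d/2$.*

*Proof.* For (i) and (ii), assume $\ell\ge1$. The market has $\ell$ phases. Phase $r$ consists of $d$ blocks of $L_r=13^{r-1}\lceil12R/d\rceil$ days. All phases fit within $T$ days, and any remaining days are flat.

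Each phase has a team of $3^d$ funds. The teams coincide in (i) and are disjoint in (ii). The whole team is alive when its phase begins. At the start of each block, a uniformly random third of the live funds survives. Survivors have log return 1 on each day of the block, and all other funds have log return 0.

Call a block a *hit* if the algorithm holds one of its survivors on some day of that block. Consider the market that is flat after phase $r$, which the algorithm cannot distinguish from the full market until then. Some fund earns at least $dL_r$. The algorithm earns at most $dL_r/12$ before phase $r$. During phase $r$ it earns at most $L_r$ per hit and nothing in the other blocks. Since $R\le dL_r/12$, phase $r$ has at least $5d/6$ hits in expectation.

For (i), the two funds held on the first day of a block include a survivor with probability at most $2/3$. Any other hit requires a change within the block. So each phase has at least $5d/6-2d/3=d/6$ changes in expectation.

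For (ii), let $c_j$ be the expected number of survivors of block $j$ that have been held by the end of that block. Let $c_0$ be the expected number of team members held before the phase. Let $e_j$ be the expected number of team members first held in block $j$. Then $c_j\le c_{j-1}/3+e_j$, so

$$\frac{5d}6\le\sum_{j=1}^dc_j\le\frac32\Big(c_0+\sum_{j=1}^de_j\Big).$$

At least $5d/9$ members of each team are therefore held in expectation. In both (i) and (ii), summing over phases gives the bound for the random market, and hence for some fixed sequence.

For (iii), use one phase of one-day blocks. Every fund's price relative has conditional mean at most $(e+2)/3$. By Jensen's inequality, the regret is at least $d-d\log((e+2)/3)>d/2$. ∎

Fix $c\in(0,1)$ and let $T$ be large. If $R$ and $\log N$ are $O(T^{1-c})$, part (i) gives $\Omega(\log N\log T)$ changes for every $N\ge3$. Together with (iii), this shows that both bounds in Theorem 1 have the optimal order in this range, for $B=1$ and fixed $\gamma$.

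### 6.2 Constant Rebalanced Portfolios

**Theorem 5** *Let $n\ge3$ and $d=\lfloor n/3\rfloor$. Suppose an algorithm maintains two baskets and plays a convex combination of them each day. Suppose its regret to the best basket is at most $R\ge1$ on every sequence of length $T$ satisfying (1) with $B=\log2$. Then on some such sequence, the expected number of days on which it replaces a basket is at least*

$$\frac d6\Big\lfloor\log_{49}\frac T{289Rd^2}\Big\rfloor .$$

*Proof.* Let $\ell$ be the floor in the statement, and assume $\ell\ge1$. Form $d$ disjoint triples of stocks and set $\delta=1/(2d)$. Phase $r\le\ell$ has one block for each triple, of length $L_r=49^{r-1}\lceil288Rd\rceil$. All phases fit within $T$ days, and any remaining days are flat.

In each block, a uniformly random member of its triple is secretly *favored*. On each day, a uniformly random member of the triple has price relative $1+\sigma/2$, and all other stocks have price relative 1. The independent sign $\sigma\in\{\pm1\}$ has mean $\delta$ if the chosen stock is favored, and mean 0 otherwise.

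Let $K(y\|z)$ be the relative entropy between signs with means $y$ and $z$. If $\sigma$ has mean $y$, then $\mathbb E\log(1+\sigma z)=K(y\|0)-K(y\|z)$. Pinsker's inequality gives $K(y\|z)\ge(y-z)^2/2$.

Let $\mathbf z_t\in\mathbb R^3$ be half the algorithm's weights on the current triple, and let $\mathbf e$ be the unit vector of the favored stock. Given the past, the favored stocks and the algorithm's randomness, its expected log return on day $t$ is at most

$$\tfrac13K(\delta\|0)-\tfrac16\|\mathbf z_t-\delta\mathbf e\|_2^2 . \tag{7}$$

The basket with weight $1/d$ on each favored stock of phase $r$ earns exactly $K(\delta\|0)/3$ per day in expectation during that phase.

Unless a basket is replaced after the first day of a block, all of that block's vectors $\mathbf z_t$ lie in one subspace $Z$ of dimension at most two. This subspace is chosen independently of $\mathbf e$. The squared distances from the three unit vectors to $Z$ sum to at least 1, and each is at most 1. Let $U_r$ be the expected number of replacement days in phase $r$. By (7), the algorithm's expected shortfall to that basket during the phase is at least

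$$\frac{L_r\delta^2}6\Big(\frac d3-U_r\Big).$$

On each earlier day, the algorithm earns at most $K(\delta\|0)/3\le\delta^2/3$ in expectation. The basket earns at least $\frac16\log(1-\delta^2)\ge-\delta^2/3$. There are at most $dL_r/48$ earlier days, so the algorithm's expected head start is at most $\delta^2dL_r/72$.

Make the market flat after phase $r$. Since $R\le\delta^2dL_r/72$, we obtain $d/3-U_r\le d/6$. Summing over phases and fixing a suitable sequence completes the proof. ∎

When $Rn^2\le T^{1-c}$ for a fixed $c>0$ and $T$ is large, the bound is $\Omega(n\log T)$. This matches Theorem 2.

### 6.3 Experts with Limited Subscriptions

**Corollary 2** *Consider $N\ge2$ experts with gains $g_t(i)\in[0,1]$ fixed in advance, and a known horizon $T\ge\max\{2,\log N\}$. Expected regret $O(\sqrt{T\log N})$ is attainable with at most two active subscriptions and $O(\log N\log T)$ subscriptions in total in expectation. For fixed $c\in(0,1)$, large $T$ and $\log^2T\le N\le\exp(T^{1-c})$, every algorithm with this regret follows $\Omega(\log N\log T)$ distinct experts in expectation on some sequence.*

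*Proof.* Let $\eta=\sqrt{\log N/T}$. Run Algorithm 2 on stocks with $x_t(i)=e^{\eta g_t(i)}$, taking $B=1$ and $\gamma=0$. On each day, follow an expert drawn from the current portfolio $\mathbf p_t$. This uses at most $2M_T$ subscriptions.

Hoeffding's lemma gives $\log\mathbf p_t^\top\mathbf x_t\le\eta\,\mathbf p_t^\top\mathbf g_t+\eta^2/8$. By Theorem 1, the expected regret is $O(\log N)/\eta+\eta T/8=O(\sqrt{T\log N})$.

The proof of Theorem 4(ii) applies unchanged with gains in place of log returns. Taking $d=\lfloor\frac12\log_3N\rfloor$ gives the lower bound. ∎

## 7 Conclusion

For price sequences fixed in advance with bounded daily ratios, an investor can be very sparse and very lazy while keeping logarithmic regret. Over long horizons, with two positions and at least three alternatives, the optimal expected number of trades is $\Theta(\log N\log T)$ against $N$ funds. It is $\Theta(n\log T)$ against all constant rebalanced portfolios when baskets rebalance for free.

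Our constants are large, and we make no empirical claims. We leave open whether similar bounds hold with high probability, and whether Theorems 2 and 3 have polynomial-time versions.
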